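# Attainable spectral shapes of large correlated Gaussian block matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to arbitrarily small Hausdorff error, which regions can be filled by the eigenvalues of a large centered complex Gaussian matrix with block-structured positive variances and real reciprocal correlations $|\tau|<1$. Scale the matrix so that its spectrum without correlations is the unit disk. The attainable regions are then exactly the compact sets that are symmetric in both axes, contain the origin, and have logarithmic capacity at least one. In particular, such correlations never reduce the limiting spectral radius. For a given accuracy and size bound, one variance profile with very unequal block sizes produces all these regions through arbitrarily weak correlations. We also bound the fraction of unstable modes by the fourth power of the uncorrelated radius. This bound is asymptotically sharp as that radius tends to zero.

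---

The linear stability of a large neural or ecological network depends on the region occupied by the eigenvalues of its connectivity matrix [1,2]. For independent centered connections this region is a disk, even when the variances depend on cell type [3]. In a homogeneous network, correlating each connection with its reverse turns the disk into an ellipse [4].

Kuczala and Sharpee [5] let both the variances and the correlations vary across the network. They derived equations for the boundary of the spectrum and found examples that are not ellipses. Further shapes appear in [6–8], and Erdős, Krüger and Renfrew [9] proved that the outer boundary confines the eigenvalues. These works compute the spectrum of a given ensemble. We know of no description of the spectra that can occur. Patil, Aguirre-López and Bouchaud asked for one in a model with more general correlations between blocks [8, Sec. III C]. Here we give one for the block ensembles of [5].

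We study the linear network

$$\dot{\mathbf x}=-\mathbf x+J\mathbf x \tag{1}$$

on $N$ nodes, divided into $M$ populations whose relative sizes tend to $f_m>0$. An *ensemble* consists of these fractions, gains $g_{mn}>0$, and correlations $\tau_{mn}=\tau_{nm}\in(-1,1)$, all held fixed as $N\to\infty$. For $i$ in population $m$ and $j$ in population $n$, set

$$J_{ij}=g_{mn}\left(\sqrt{\tfrac{1+\tau_{mn}}2}\,W_{ij}+\mathrm i\sqrt{\tfrac{1-\tau_{mn}}2}\,W'_{ij}\right), \tag{2}$$

where $W,W'$ are independent GUE matrices with entries of variance $1/N$. Thus $\langle|J_{ij}|^2\rangle=g_{mn}^2/N$ and $\langle J_{ij}J_{ji}\rangle=\tau_{mn}g_{mn}g_{nm}/N$. Write $\lambda_1$ for the spectral radius, and define

$$S_{mn}=g_{mn}^2f_n,\qquad T_{mn}=\tau_{mn}g_{mn}g_{nm}f_n,\qquad r_0=\sqrt{\lambda_1(S)},\qquad \tau_*=\max|\tau_{mn}|. \tag{3}$$

We first identify the limiting spectrum. We then prove a lower bound on its size and construct ensembles showing that, apart from symmetry and the origin, this bound is the only restriction. Last, we count the modes that correlations can destabilize. All proofs are in the Appendix.

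Call $c\in\mathbb C^M$ *admissible at $z$* if

$$c_m\big(z-(Tc)_m\big)=1\quad\text{for all }m, \tag{4}$$

$$\lambda_1(K(c))<1,\qquad K(c)_{mn}=|c_m|^2S_{mn}. \tag{5}$$

Equality in (5) gives the boundary equations of [5]. Let $\Sigma$ be the set of points at which no vector is admissible. Without correlations $c_m=1/z$, and $\Sigma$ is the disk of radius $r_0$, in agreement with [3].

**Proposition 1.** *For every ensemble, the empirical eigenvalue distribution of $J$ converges weakly in probability to a measure $\mu$ with support $\Sigma$. The set of eigenvalues converges in probability to $\Sigma$ in Hausdorff distance.*

This proposition is assembled from known tools. We need it because our spectra have holes and must actually be filled by eigenvalues. The outer component is treated in [9]. The analogous statement for scalar polynomials in GUE matrices, whose limiting spectra are always connected, is proved in [10].

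*Lower bound.* The logarithmic capacity $\operatorname{cap}Z$ of a compact set is the radius of the disk with the same electrostatic equilibrium energy [11]. For an ellipse it is the mean of the semi-axes. The elliptic law has semi-axes $r_0(1\pm\tau)$, so its capacity does not depend on $\tau$. In general, correlations can only increase the capacity.

**Theorem 1.** *For every ensemble, $\Sigma$ contains $0$, is invariant under $z\mapsto-z$ and $z\mapsto\bar z$, and satisfies*

$$\operatorname{cap}\Sigma\ge r_0. \tag{6}$$

*Equality holds if and only if all rows of $T$ have the same sum $t$. The outer boundary of $\Sigma$ is then the ellipse with semi-axes $r_0\pm t/r_0$.*

It follows that the limiting spectral radius is at least $r_0$. It is strictly larger unless every row of $T$ sums to zero.

*Prescribed shapes.* Call a compact set $Z\subset\mathbb C$ *feasible* if it contains $0$, is symmetric in both axes, and has capacity at least one. Let $Z^\varepsilon$ denote its open $\varepsilon$-neighborhood.

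**Theorem 2.** *Given $R\ge1$ and $\varepsilon,\tau_0>0$, there are finitely many fractions $f_m>0$ and gains $g_{mn}>0$ with the following properties.*

1. *Every row of $S$ sums to one, so the spectrum without correlations is the unit disk.*
2. *For every feasible $Z\subset\{|z|\le R\}$, there are correlations with $\tau_*\le\tau_0$ for which*
$$Z\subset\Sigma\subset Z^\varepsilon .$$

**Corollary.** *The Hausdorff limits of spectra $\Sigma$ of ensembles with $r_0=1$ are exactly the feasible sets.*

Limits are needed here, because each $\Sigma$ is the closure of an open set, whereas a segment can be feasible.

The construction uses the relation $f_mT_{mn}=f_nT_{nm}$. In Eq. (4), a large population can act on a small one while feeling almost nothing in return. Given a positive matrix $S$, a real strictly lower triangular matrix $T^0$, and a small $\kappa>0$, choose

$$f_m\propto\kappa^{2m},\qquad g_{mn}^2=\frac{S_{mn}}{f_n},\qquad \tau_{mn}=\tau_{nm}=\frac{\kappa^{m-n}\,T^0_{mn}}{\sqrt{S_{mn}S_{nm}}}\quad(m\ge n). \tag{7}$$

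For $m>n$ this gives $T_{mn}=T^0_{mn}$ and $T_{nm}=\kappa^{2(m-n)}T^0_{mn}$. As $\kappa\to0$, therefore, $S$ stays fixed, $\tau_*\to0$ and $T\to T^0$. The limiting equations can be solved one at a time. We arrange that the product of the $c_m$ around a directed cycle equals $1/P(z)$ for a chosen polynomial $P$. That cycle contributes the lemniscate $\{|P|\le1\}$ to the spectrum.

Two populations already show the effect. Take $T^0_{21}=1/9$ and $S$ close to $\operatorname{diag}(0,1)$. At $T=T^0$ we have $c_1=1/z$ and $1/c_2=z-1/(9z)$. The latter has modulus at most $2/3$ on $|z|=1/3$ and at least $5/4$ on $|z|=1/12$. By Lemma 2 below, for small $\kappa$ the spectrum contains the first circle and a small disk about $0$, but misses the second circle. It thus has a ring around an island. Every ray from the origin meets the boundary at least three times, so the radial root search of [5] must allow for several roots.

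The corollary also determines the trade-off between growth and oscillation. Let $r_0=1$, and let $x_*$ and $y_*$ be the largest real and imaginary parts in $\Sigma$. A pair $(x_*,y_*)$ can be approached if and only if the rectangle $[-x_*,x_*]\times[-y_*,y_*]$ has capacity at least one. Weak correlations can therefore put the rightmost eigenvalue near any value in $[0,\infty)$. The two quantities cannot both be small: the capacity of a square [11] gives

$$\inf\,\max(x_*,y_*)=\frac{2\pi^{3/2}}{\Gamma(1/4)^2}\approx0.847 .$$

*Number of unstable modes.* By Theorem 2, no positive value of $r_0$ guarantees the stability of (1). However, $r_0$ does limit how many modes can be unstable.

**Theorem 3.** *For every ensemble,*

$$\int|z|^4\,d\mu\le(1+\tau_*^2)\,r_0^4,\qquad \mu\{\operatorname{Re}z>1\}\le\frac{1+\tau_*^2}{2}\,r_0^4<r_0^4. \tag{8}$$

*There is a sequence of two-population ensembles with $r_0\to0$, $\tau_*\to1$ and $\mu\{\operatorname{Re}z>1\}/r_0^4\to1$.*

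Kuczala and Sharpee also suggest allowing correlations between arbitrary blocks. At the level of the limiting operator, this does not evade the capacity bound. Consider $J=\sum_kA_k\otimes W_k$, with finitely many fixed complex $d\times d$ matrices $A_k$ and independent GUE matrices $W_k$. Its limit is $X=\sum_kA_k\otimes w_k$, where the $w_k$ are free standard semicircular elements.

**Theorem 4.** *Let $r_0^2$ be the spectral radius of the variance map $\mathcal S[b]=\sum_kA_kbA_k^*$. The spectrum of $X$ contains $0$, is invariant under $z\mapsto-z$, and has capacity at least $r_0$.*

In summary, capacity is the only quantitative constraint that the uncorrelated radius places on the shape of the spectrum. Our construction prescribes the support and not the density. It uses very small populations and large gains, so it may become visible only at very large $N$. We have not characterized the attainable densities, or the attainable shapes when the number of populations is fixed.

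## Appendix

*Cited results.* Let $w,w'$ be free standard semicircular elements in a von Neumann algebra with faithful tracial state $\varphi$. Take them free from mutually orthogonal projections $e_m$ of trace $f_m$. Define $X$ by (2), with the $(m,n)$ blocks of $W,W'$ replaced by $e_mwe_n,e_mw'e_n$. Identify $b\in\mathbb C^M$ with $\sum_m b_me_m$, and put $(\mathrm EY)_m=\varphi(e_mY)/f_m$. Then

$$\mathrm E[XbX^*]=Sb,\qquad \mathrm E[X^*bX]=\tilde Sb,\qquad \mathrm E[XbX]=Tb,$$

where $\tilde S_{mn}=g_{nm}^2f_n$. Products of vectors are entrywise. We use four known results.

**(A) Strong convergence** [12]. Almost surely, the normalized trace and the norm of every polynomial in $J,J^*$ converge to those of the same polynomial in $X,X^*$.

**(B) Dyson equation** [13,14]. For $Y=z-X$ and $\epsilon>0$, put

$$\alpha=\mathrm E(YY^*+\epsilon^2)^{-1},\quad \delta=\mathrm E(Y^*Y+\epsilon^2)^{-1},\quad c=\mathrm E[Y^*(YY^*+\epsilon^2)^{-1}].$$

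These form the unique solution with $\alpha,\delta>0$ of

$$\begin{pmatrix}-\mathrm i\epsilon\alpha&c^*\\ c&-\mathrm i\epsilon\delta\end{pmatrix}
\begin{pmatrix}\mathrm i\epsilon(1+\mathrm E[X\delta X^*])&z-\mathrm E[XcX]\\ \bar z-\mathrm E[X^*c^*X^*]&\mathrm i\epsilon(1+\mathrm E[X^*\alpha X])\end{pmatrix}=1. \tag{9}$$

This also holds in the setting of Theorem 4, with $\mathrm E=\mathrm{id}\otimes\varphi$.

**(C) Adding a Ginibre matrix.** Suppose $J'$ almost surely has bounded norm and converges in $*$-moments to $X'$. Let $C_N$ be an independent complex Ginibre matrix, and let $\gamma>0$. The eigenvalue distribution of $J'+\sqrt\gamma\,C_N$ converges to the Brown measure of $X'+\sqrt\gamma\,C$, where $C$ is circular and free from $X'$ [15, Thm. 6]. This measure is supported in the spectrum of that operator. Its support is the closure of the open set $\{h_{X'}>1/\gamma\}$, where

$$h_{X'}(z)=\lim_{u\downarrow0}\varphi\big((|z-X'|^2+u)^{-1}\big).$$

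See [16,17], as stated in [18, Thm. 2.5].

**(D) Potential theory** [11]. Capacity is monotone, scales linearly, and is continuous along decreasing sequences of compact sets. If $\operatorname{cap}Z>0$, the equilibrium measure $\nu$ of $Z$ satisfies $\int\log|z-\xi|\,d\nu(\xi)\ge\log\operatorname{cap}Z$ for all $z$.

The unbounded component $\Omega$ of $\mathbb C\setminus Z$ then has a Green function $G$. It is harmonic, bounded on bounded sets, and equals $\log|z|-\log\operatorname{cap}Z+o(1)$ at infinity. It tends to zero at *nearly every* boundary point, meaning outside a polar set. A subharmonic function on $\Omega\cup\{\infty\}$ that is bounded above, with upper limit at most zero at nearly every boundary point, is nonpositive.

*Admissible vectors and the resolvent.* We begin with a standard inequality of Kingman's type [19]. For any $c$ with nonzero entries,

$$\lambda_1\big(\operatorname{diag}(c^2)\,T\big)\le\tau_*\lambda_1(K),\qquad K=K(c). \tag{10}$$

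The matrix $(|c_m|^2|T_{mn}|)$ is diagonally similar to $(|\tau_{mn}|\sqrt{K_{mn}K_{nm}})$. If $v,v'$ are the right and left Perron vectors of $K$, the Cauchy–Schwarz inequality gives

$$\sum_n\sqrt{K_{mn}K_{nm}}\sqrt{v_nv'_n}\le\lambda_1(K)\sqrt{v_mv'_m}.$$

This proves (10).

**Lemma 1.** *The following are equivalent: (i) $z-X$ is invertible; (ii) $h_X(z)<\infty$; (iii) some vector is admissible at $z$. The admissible vector is unique and equals $c(z)=\mathrm E(z-X)^{-1}$.*

*Proof.* With $u=\epsilon^2$, Eq. (9) becomes the block system of [5]:

$$\alpha=\frac{1+\tilde S\alpha}{q},\quad \delta=\frac{1+S\delta}{q},\quad c=\frac{\bar z-T\bar c}{q},\quad q=u(1+\tilde S\alpha)(1+S\delta)+|z-Tc|^2. \tag{11}$$

Clearly (i) implies (ii). Assume (ii). Since $YY^*$ and $Y^*Y$ have the same distribution, both $\alpha$ and $\delta$ increase to finite positive limits as $u\downarrow0$. Also $|c|^2\le1/q\le\delta$, so $c$ converges along a subsequence and $q$ stays away from zero. In the limit, $c$ satisfies (4) and

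$$\delta=|c|^2+K(c)\delta. \tag{12}$$

Thus $K(c)\delta<\delta$ entrywise, which gives (5).

Assume (iii), with admissible vector $c$. The matrices $K=K(c)$ and $\tilde K=\operatorname{diag}(|c|^2)\tilde S$ have the same spectrum. At $u=0$, the system (11) is solved by $c$ together with the positive vectors

$$\alpha=(1-\tilde K)^{-1}|c|^2,\qquad \delta=(1-K)^{-1}|c|^2.$$

Its Jacobian there is block triangular, with diagonal blocks $1-\tilde K$, $1-K$ and $1-\operatorname{diag}(c^2)T$. These are invertible by (5) and (10). The implicit function theorem gives a solution that is real analytic in $u$ near $0$. For small $u>0$ it has $\alpha,\delta>0$, so it is the solution in (B).

Hence $\varphi((Y^*Y+u)^{-1})=\sum_mf_m\delta_m(u)$ continues analytically through $u=0$ and is real for real $u$ near $0$. By Stieltjes inversion and faithfulness of $\varphi$, the operator $Y^*Y$ is invertible. The same holds for $YY^*$, which proves (i). Letting $u\downarrow0$ identifies $c$ with $\mathrm EY^{-1}$. ∎

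*The limiting spectrum (Proposition 1).* By Lemma 1, $\Sigma$ is the spectrum of $X$. By (A), $\|J\|$ is bounded and the least singular value of $z-J$ converges to that of $z-X$. These functions are 1-Lipschitz in $z$, so the convergence is locally uniform. Hence all eigenvalues eventually lie in any given neighborhood of $\Sigma$.

For small $\gamma>0$ there is an ensemble $J'$ with squared gains $g_{mn}^2-\gamma$ and the same $T$. Its variance matrix is $S'_{mn}=S_{mn}-\gamma f_n$. Comparing covariances shows that $J$ has the law of $J'+\sqrt\gamma\,C_N$. By (C), the limit $\mu$ exists, is the Brown measure of $X$, and is supported in $\Sigma$.

Conversely, let $D$ be an open disk that misses $\operatorname{supp}\mu$. Then $h_{X'}\le1/\gamma$ on $D$, so $z-X'$ is invertible there by Lemma 1. On $D$ the Laplacian of $h_{X'}$ is $4\varphi(|(z-X')^{-2}|^2)>0$. Thus $h_{X'}$ has no local maximum, and $h_{X'}<1/\gamma$ throughout $D$.

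For $z\in D$, take $c,\delta$ from (12) for the primed ensemble. Since $\sum_nf_n\delta_n=h_{X'}(z)$,

$$|c|^2S\delta=|c|^2\big(S'\delta+\gamma h_{X'}(z)\big)<|c|^2(S'\delta+1)=\delta .$$

So $c$ is admissible for the original ensemble, and $D$ misses $\Sigma$. Therefore $\operatorname{supp}\mu=\Sigma$, and by (C) this set is the closure of a nonempty open set.

Finally, cover $\Sigma$ by finitely many small disks centered in $\Sigma$. Each contains an eigenvalue with probability tending to one. This gives Hausdorff convergence. ∎

*Derivation of the capacity bound (Theorem 1).* If $c$ is admissible at $z$, then $-c$ is admissible at $-z$ and $\bar c$ at $\bar z$. At $z=0$, uniqueness would force $c=-c=0$, contradicting (4). This proves the symmetries and $0\in\Sigma$.

Let $v,v'$ be the right and left Perron vectors of $S$, normalized so that the numbers $\pi_m=v_mv'_m$ sum to one. For $c$ with nonzero entries we use the Friedland–Karlin inequality [20]:

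$$\lambda_1(K(c))\ge r_0^2\prod_m|c_m|^{2\pi_m}, \tag{13}$$

with equality only if all $|c_m|$ agree.

To check it, note that $p_{mn}=S_{mn}v_n/(r_0^2v_m)$ is a positive stochastic matrix with stationary distribution $\pi$. Let $y$ be the Perron vector of $\operatorname{diag}(|c|^2)p$. Its eigenvalue is $\lambda=\lambda_1(K(c))/r_0^2$. Jensen's inequality gives

$$\log\lambda+\log y_m\ge\log|c_m|^2+\sum_np_{mn}\log y_n .$$

Averaging with weights $\pi_m$ yields (13). Equality forces $y$, and hence $|c|$, to be constant.

Let $\Omega$ and $G$ be as in (D) for $\Sigma$, which has positive capacity because it has interior. On $\Omega$, each $c_m(z)$ is holomorphic and nonzero, and $zc_m(z)\to1$ at infinity. The function

$$U(z)=-\log r_0-\sum_m\pi_m\log|c_m(z)|$$

is therefore harmonic. It is positive by (5) and (13). The difference $G-U$ extends harmonically to infinity, where it equals $\log(r_0/\operatorname{cap}\Sigma)$. It is bounded above and has upper limit at most zero at nearly every boundary point. By (D) it is nonpositive, which proves (6).

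Suppose equality holds in (6). Then $G-U$ attains its maximum at the interior point $\infty$, so $U=G$. We have $|c_m|^2S_{mm}<1$ by (5), and so $1/c_m$ is bounded on bounded sets by (4). At a boundary point where $U\to0$, every limit of $c(z)$ gives equality in (13).

Hence the bounded harmonic function $\log|c_m/c_n|$ tends to zero at nearly every boundary point. By (D) it vanishes. The ratio $c_m/c_n$ is then constant, and its value at infinity is one. Equation (4) now shows that all rows of $T$ have the same sum.

Conversely, suppose all rows sum to $t$. Applying (10) with all $c_m=1$ gives $|t|<r_0^2$. For $|\zeta|>r_0$, the vector with entries $1/\zeta$ is admissible at $z=\zeta+t/\zeta$. These points fill the exterior of the stated ellipse. The ellipse itself lies in $\Sigma$, because $\lambda_1(K(c(z)))$ is continuous and less than one off $\Sigma$, but tends to one at the ellipse. Hence $\operatorname{cap}\Sigma=r_0$. ∎

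*The triangular limit.* Fix $S$ and $T^0$ as in (7). With $T=T^0$, Eq. (4) has at most one solution $c^0(z)$, found by forward substitution. Put $\ell(z)=\lambda_1(K(c^0(z)))$ if the solution exists, and $\ell(z)=\infty$ otherwise.

**Lemma 2.** *Suppose $\ell>1$ on a compact set $Z$ and $\ell<1$ on a closed set $F$. For all small $\kappa$, the ensemble (7) satisfies $Z\subset\Sigma$ and $\Sigma\cap F=\emptyset$.*

*Proof.* Suppose that, along a sequence $\kappa\to0$, there are admissible vectors at points of $Z$. They satisfy $|c_m|^2<1/S_{mm}$, and $S$ is fixed. A subsequence converges to a solution of the triangular system at a point of $Z$ with $\ell\le1$. This is a contradiction.

For the second claim, note that $0\notin F$. Put $\zeta=1/z$ and write (4) as

$$c_m-\zeta\big(1+c_m(Tc)_m\big)=0.$$

At $T=T^0$ this has a solution with $\lambda_1(K)<1$ at every point of the compact set $\{1/z:z\in F\}\cup\{0\}$. At $\zeta=0$ that solution is $c=0$. The Jacobian in $c$ is triangular. Its diagonal entries are $\zeta/c^0_m\ne0$, or $1$ when $\zeta=0$. By the implicit function theorem, a solution with $\lambda_1(K)<1$ persists in a neighborhood of each $(\zeta,T^0)$. A finite cover completes the proof. ∎

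*Construction of a prescribed spectrum (Theorem 2).* First fix one feasible set $Z$, and let $F=\mathbb C\setminus Z^\varepsilon$.

**Step 1: polynomials.** This step follows the usual proof of Hilbert's lemniscate theorem [11]. The closed $\varepsilon/2$-neighborhood $Z'$ of $Z$ contains $(1+\eta)Z$ for small $\eta>0$, so $\operatorname{cap}Z'>1$.

Fix $a\in Z$. Approximate the equilibrium measure of $Z'$ weakly by empirical measures of points $\xi_1=a,\xi_2,\dots,\xi_k\in Z'$. For $z\in F$, the functions $\xi\mapsto\log|z-\xi|$ are $(2/\varepsilon)$-Lipschitz on $Z'$. The potentials therefore converge uniformly on $F$. By (D), for large $k$ we have $\prod_j|z-\xi_j|>1$ on $F$. Define

$$Q_\xi(z)=(z^2-\xi^2)(z^2-\bar\xi^2),\qquad P=\prod_{j=1}^kQ_{\xi_j}.$$

Then $P(a)=0$, and $|P|>1$ on $F$ because $F$ is symmetric in both axes. By compactness, finitely many such polynomials $P_1,\dots,P_L$ satisfy

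$$\min_l|P_l|<1\ \text{ on }Z,\qquad \min_l|P_l|>1\ \text{ on }F. \tag{14}$$

After replacing them by powers, we may assume that each has the same number $k$ of quartic factors.

**Step 2: four populations for each factor.** Put $s=\varepsilon^2/4$, so that $0,\pm\sqrt s\notin F$. For each factor $Q_\xi$ of each $P_l$, take a $4\times4$ block whose only possibly nonzero entries are

$$T^0_{31}=s,\qquad T^0_{41}=\frac{|\xi|^4}{s},\qquad T^0_{43}=2\operatorname{Re}(\xi^2)-s-\frac{|\xi|^4}{s}.$$

For this block, Eq. (4) is solvable exactly when $z(z^2-s)Q_\xi(z)\ne0$. The solution is

$$c^0_1=c^0_2=\frac1z,\qquad c^0_3=\frac z{z^2-s},\qquad c^0_4=\frac{z(z^2-s)}{Q_\xi(z)}.$$

In particular, $c_1^0c_2^0c_3^0c_4^0=1/Q_\xi$. Let $T^0$ be the direct sum of all these blocks. It is strictly lower triangular, of size $M=4kL$.

**Step 3: one cycle for each polynomial.** Let $\Pi$ be the permutation matrix that cycles, in order, through the $4k$ populations belonging to each $P_l$. The spectral radius of a weighted cycle is the geometric mean of its weights. Wherever $c^0$ exists, therefore,

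$$\ell_0(z):=\lambda_1\big(\operatorname{diag}(|c^0|^2)\,\Pi\big)=\max_l|P_l(z)|^{-1/(2k)}.$$

For $0<\theta<1$, set $S_{mn}=(1-\theta)\Pi_{mn}+\theta/M$. This matrix is positive and its rows sum to one.

On $Z$, either $\ell=\infty$ or $\ell\ge(1-\theta)\ell_0$. By (14) and compactness, $\ell>1$ on $Z$ for small $\theta$. On $F$, the vector $c^0$ exists, is continuous, and vanishes at infinity. Thus $\sup_F\ell_0<1$, and $\ell\to\ell_0$ uniformly on $F$ as $\theta\to0$. So $\ell<1$ on $F$ for small $\theta$.

Fix such a $\theta$. For all small $\kappa$, Lemma 2 gives $Z\subset\Sigma\subset Z^\varepsilon$, and (7) gives $\tau_*\le\tau_0$.

**Step 4: one gain matrix for all shapes.** The feasible subsets of $\{|z|\le R\}$ form a totally bounded family in Hausdorff distance. Choose a finite $\varepsilon/3$-net of feasible sets. Apply Steps 1–3, with accuracy $\varepsilon/3$, to their closed $\varepsilon/3$-neighborhoods, which are also feasible.

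Taking powers and repeating polynomials makes $k$ and $L$ the same for all members of the net. Then choose one $\theta$, and afterwards one $\kappa$, small enough for all of them. The fractions and gains depend only on $k,L,\theta,\kappa$, so only the correlations vary. For any feasible $Z$ in the disk, the correlations of a nearest member of the net give $Z\subset\Sigma\subset Z^\varepsilon$. ∎

For the corollary, Theorem 2 shows that every feasible set is a limit. Conversely, a limit $Z$ inherits the symmetries and the point $0$. Each closed $\eta$-neighborhood of $Z$ contains some $\Sigma$, so it has capacity at least one by Theorem 1. Letting $\eta\downarrow0$ and using (D) gives $\operatorname{cap}Z\ge1$. ∎

*The fourth moment (Theorem 3).* Let $v$ be the right Perron vector of $S$. Replacing $g_{mn}^2$ by $g_{mn}^2v_n/v_m$ conjugates $J$ by a diagonal matrix. This preserves $\mu$, $T$ and $r_0$, so we may assume $S\mathbf 1=r_0^2\mathbf 1$.

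Schur's inequality for $J^2$ bounds the sum of the fourth powers of the eigenvalue moduli by $\operatorname{Tr}(J^2J^{*2})$. Passing to the limit and summing the two noncrossing pairings gives

$$\int|z|^4d\mu\le\varphi(XXX^*X^*)=\sum_mf_m(S^2\mathbf 1)_m+\sum_mf_m(T\mathbf 1)_m^2 .$$

The first sum is $r_0^4$. The matrix $T$ is self-adjoint for the inner product with weights $f_m$, so by (10) its norm there is at most $\tau_*r_0^2$. The second sum is therefore at most $\tau_*^2r_0^4$. Since $J$ and $-J$ have the same law, $\mu$ is symmetric, and Markov's inequality completes (8).

For sharpness, take $f_2=\beta<1/2$, $f_1=1-\beta$, and

$$g_{12}=g_{21}=g=\frac{1+\beta}{\sqrt{1-\beta}-\sqrt\beta}.$$

First set $g_{11}=g_{22}=0$ and $\tau_{12}=1$. Then $X$ is self-adjoint and $r_0^4=g^4\beta(1-\beta)$. By the Marchenko–Pastur law, its positive spectrum is the interval with endpoints $g(\sqrt{1-\beta}\pm\sqrt\beta)$. This interval has mass $\beta$ and begins at $1+\beta$.

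Surround the interval by a contour in $\{\operatorname{Re}z>1\}$. Now make $g_{11},g_{22}$ slightly positive and $\tau_{12}$ slightly less than one. This changes $X$ little in norm, so the contour still avoids the spectrum. The Brown measure inside the contour is

$$\frac1{2\pi\mathrm i}\oint\varphi\big((z-X)^{-1}\big)\,dz,$$

which depends continuously on the parameters, as does $r_0$. The ratio of this mass to $r_0^4$ can thus be made arbitrarily close to $1/(g^4(1-\beta))$. That quantity tends to one as $\beta\to0$. ∎

*Correlations between arbitrary blocks (Theorem 4).* For $z$ outside the spectrum of $X$, let $c=\mathrm EY^{-1}$ and $\delta=\mathrm E(Y^*Y)^{-1}>0$. Divide the $(2,1)$ entry of (9) by $\mathrm i\epsilon$, and let $\epsilon\downarrow0$ in the second row. This gives

$$c\,(z-\mathrm E[XcX])=1,\qquad \delta=c\,(1+\mathcal S[\delta])\,c^* .$$

The operators $X$ and $-X$ have the same matrix-valued distribution, so the spectrum is symmetric. If $X$ were invertible, this symmetry would give $c(0)=0$, contradicting the first equation.

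For the capacity bound we may assume $r_0>0$. The positive map $\Phi_z[b]=c\,\mathcal S[b]\,c^*$ satisfies $\Phi_z[\delta]\le\delta$. Hence, for every $n$,

$$H_n(z):=\operatorname{Tr}\Phi_z^n[1]=\sum_{k_1,\dots,k_n}\|cA_{k_1}\cdots cA_{k_n}\|_{\rm HS}^2\le\|\delta^{-1}\|\operatorname{Tr}\delta .$$

As $H_n$ is a sum of squared moduli of holomorphic functions, $\log H_n$ is subharmonic. At infinity,

$$|z|^{2n}H_n(z)\to\operatorname{Tr}\mathcal S^n[1]\ge\|\mathcal S^n\|\ge r_0^{2n}.$$

Let $Z$ be the closed $\eta$-neighborhood of the spectrum, with Green function $G$. On $\partial Z$ we have $H_n\le C_\eta$, with $C_\eta$ independent of $n$. Applying (D) to $\log(H_n/C_\eta)+2nG$ and evaluating at infinity gives

$$r_0^{2n}\le C_\eta(\operatorname{cap}Z)^{2n}.$$

Take $2n$-th roots, let $n\to\infty$, and then let $\eta\downarrow0$. ∎
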